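# The Price of Independent Noise in Differentially Private Selection using Smooth Sensitivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A common way to select one of $m$ candidates privately is to perturb the scores independently and report the maximum. Yamamoto and Shibuya scaled this perturbation to the $\beta$-*smooth sensitivity* and asked what other noise distributions could achieve. This study establishes the limits of the approach for fixed $\epsilon$ as $m\to\infty$ with $\beta\ln m\to\infty$. We consider every mechanism that randomizes each candidate independently, using only its score and the smooth sensitivity, and outputs the largest report. If such a mechanism is private for all score functions, its worst-case expected error is at least $\exp((\frac14-o(1))\frac{\beta}{\epsilon}\ln^2m)$ times the smooth sensitivity. For fixed $\beta$, this is superpolynomial in $m$. For additive noise we raise the constant to $\frac13$, and we construct a noise distribution attaining $\frac13$ when $\limsup\beta<\epsilon$. For i.i.d. noise whose density is nonincreasing beyond its median, as in existing proposals, the constant is at least $1$. The lower bounds hold even under $(\epsilon,1/m)$-differential privacy.

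## I. Introduction

Private selection asks for a candidate with a nearly maximal score under differential privacy [1]. The exponential mechanism [2] and the permute-and-flip [3] both amount to adding independent noise to the scores [4]. Their error is $O(\epsilon^{-1}\ln m)$ times the *global sensitivity*.

The *smooth sensitivity* [5] can be far smaller, particularly when its parameter $\beta$ is large. Yamamoto and Shibuya [6] used it in their Smooth Private Selection. For a fixed noise distribution, however, their guarantee requires $\beta=O(\epsilon/m)$. They left the general error analysis and the search for better distributions as open problems.

This study shows how far any such search can go when $\beta\gg\epsilon/\ln m$. Let $\mathcal E$ be the worst-case expected error in units of smooth sensitivity, for a mechanism that is private for all score functions. For fixed $\epsilon$, $m\to\infty$, and $\beta\ln m\to\infty$, the contributions are as follows:

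1. We prove $\ln\mathcal E\ge(\frac14-o(1))\frac\beta\epsilon\ln^2m$ whenever the winner is the largest of independent reports, each computed from one score and the smooth sensitivity (Theorem 1). The reports need not be additive, monotone in the score, or identically distributed.

2. For independent additive noise, we improve $\frac14$ to $\frac13$. For i.i.d. noise with a density nonincreasing beyond its median, we improve it to $1$ (Theorem 2).

3. When $\limsup\beta<\epsilon$, we construct i.i.d. noise attaining $\frac13$ (Theorem 3). Thus the noise shapes used in [6] incur at least the $(3-o(1))$-th power of the optimal additive error.

For comparison, Section V shows that a single random scale shared by all candidates gives polynomial error for fixed $\beta<\epsilon$. The superpolynomial loss is therefore caused by independence.

## II. Related Work

### A. Smooth Sensitivity

Nissim, Raskhodnikova, and Smith [5] introduced smooth sensitivity and admissible noise. Further distributions were developed by Bun and Steinke [7], Hladík and Tětek [8], and Yamamoto and Shibuya [9]. Bun and Steinke also used group privacy to bound noise tails from below, and our lower bounds start from the same tool. These studies design noise for numeric queries, where there is no competition among candidates.

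### B. Differentially Private Selection

The closest works are [6] and the Smooth Noisy Max of Chaves et al. [10]. Both analyze i.i.d. admissible noise and do not optimize the error over distributions. The privacy statement in [10] has no dependence on $m$, and we return to it in Section V.

Liu and Talwar [11] obtain smooth-sensitivity selection by repeated sampling, under approximate privacy and with $\beta=O(\epsilon/\ln m)$. They also show that maximizing $m$ private scores can multiply the privacy loss by $m$. That result exhibits one bad family of distributions, whereas our lower bounds cover every family. Local dampening [12] uses more detailed sensitivity information and lies outside our model.

## III. Preliminaries

### A. Differential Privacy

Datasets $x,x'\in D^n$ are *neighboring* if their Hamming distance $d(x,x')$ is $1$.

**Definition 1** (Differential Privacy [1]). A mechanism $M$ is $(\epsilon,\delta)$-differentially private if $\Pr[M(x)\in A]\le e^\epsilon\Pr[M(x')\in A]+\delta$ for all neighbors $x,x'$ and all $A$. We omit $\delta$ when it is $0$.

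**Definition 2** (Smooth Sensitivity for Selection [5], [6]). For a score function $u:D^n\times\{1,\dots,m\}\to\mathbb R$, let
$$LS(x,r)=\max_{d(x,x')=1}|u(x,r)-u(x',r)|,\qquad S(x)=\max_{r,x'}LS(x',r)e^{-\beta d(x,x')}.$$

We consider score functions with $0<S<\infty$. Neighbors satisfy
$$|u(x,r)-u(x',r)|\le\min\{S(x),S(x')\},\qquad S(x)\le e^\beta S(x').\tag{1}$$

### B. Differentially Private Selection

**Definition 3** (Separable Mechanism). A *separable* mechanism is a family of atomless distributions $\nu_r(v,s)$ on $\mathbb R$, which may depend on $m,\epsilon,\beta$. It draws independent *reports* $X_r\sim\nu_r(u(x,r),S(x))$ and outputs $\arg\max_rX_r$. It is *additive* if $X_r=u(x,r)+S(x)Z_r$ for independent $Z_r$ whose laws do not depend on $u$ or $x$.

The Smooth Private Selection is additive with i.i.d. noise.

**Definition 4** (Error Factor). The *error factor* $\mathcal E$ of $M$ is the supremum, over all score functions and datasets, of
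$$\mathbb E\big[\max_ru(x,r)-u(x,M(x))\big]\big/S(x).$$

Privacy of a mechanism always means privacy for every score function. Throughout, $\epsilon>0$ is fixed, $m\to\infty$, and $\beta=\beta(m)$ satisfies $\beta\ln m\to\infty$. Set
$$L=\ln m-2\ln\ln m,\qquad b=\beta L/\epsilon .$$
Then $b\to\infty$, $bL\sim\frac\beta\epsilon\ln^2m$, and $\ln m=o(bL)$. We write $z_+=\max\{z,0\}$.

## IV. Theoretical Contributions

We first derive an inequality satisfied by every private separable mechanism. We then use it to prove the lower bounds, and finally construct the optimal additive noise.

### A. A Basic Inequality for Separable Mechanisms

Fix an $(\epsilon,1/m)$-differentially private separable mechanism with $\mathcal E<\infty$, and put $\bar{\mathcal E}=m^2\max\{\mathcal E,1\}$. Let $P_r(\mathbf v,s)$ be the probability that $r$ wins with score vector $\mathbf v$ and sensitivity $s$.

**Lemma 1.** If $s\le s'\le e^\beta s$ and $\|\mathbf v-\mathbf v'\|_\infty\le s$, then each of $P_r(\mathbf v,s)$ and $P_r(\mathbf v',s')$ is at most $e^\epsilon$ times the other plus $1/m$. Moreover, $P_r(\mathbf v,s)(\max_jv_j-v_r)\le\mathcal Es$. Both statements remain true when some candidates are absent.

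*Proof.* Take $D^n=\{0,1\}^3$. Give datasets with $0,1,2,3$ ones the score vectors $\mathbf v-s\mathbf1,\ \mathbf v,\ \mathbf v',\ \mathbf v'+s'\mathbf1$. Every candidate has local sensitivities $s,s,s',s'$. These are already $\beta$-smooth, so they equal $S$, and both statements follow.

To remove candidates, send their scores to $-\infty$. By the second statement, their probability of winning tends to $0$. ∎

Iterating Lemma 1 gives, for all $s,s'>0$,
$$P_r(\mathbf v,s')\le e^{L|\ln(s/s')|/b+\epsilon}\big(P_r(\mathbf v,s)+O(1/m)\big).\tag{2}$$

Fix a finite set $V$ of scores. For $v\in V$, define the average tail and the *level* of $y$ by
$$T(y|v,s)=\frac1m\sum_r\Pr_{X\sim\nu_r(v,s)}[X>y],\qquad
\lambda(y|v,s)=\min\Big\{1,\,-\frac1L\ln\max_{w\in V,\,w\le v}T(y|w,s)\Big\}.$$
A maximizing $w$ is a *witness* for $(y,v,s)$. As a function of $y$, the level is continuous and nondecreasing, with limits $0$ and $1$. It is nonincreasing in $v$. All estimates below are uniform in $V$.

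**Lemma 2.** Let $v_0,\dots,v_k\in V$, $s,s'>0$, $y'\in\mathbb R$, and $y_1\le\dots\le y_k$. Put $\kappa_0=\lambda(y'|v_0,s')$ and, for $j\ge1$,
$$\kappa_j=\lambda(y_j|v_0,s),\qquad \xi_j=L\big(\lambda(y'|v_j,s')-\lambda(y_j|v_j,s)\big)_+ .$$
If $\kappa_0<\kappa_1$, then
$$\sum_{j=1}^k(\kappa_j-\kappa_{j-1})(1-e^{-\xi_j})\le\frac{|\ln(s/s')|}{b}+O_k\Big(\frac{\ln L}{L}\Big).$$

*Proof.* Deleting an index with $\xi_j=0$ does not decrease the left side. We may therefore assume $\xi_j>0$, and hence $\lambda(y_j|v_j,s)<1$, for all $j\ge1$.

Choose $y_0$ with $\lambda(y_0|v_0,s)=\kappa_0-(\ln L)/L$. If this number is not positive, take $y_0=-\infty$. Let $w_j$ be a witness for $(y_j,v_j,s)$, and set
$$n_0=e^{\kappa_0L},\qquad n_j=(\kappa_j-\kappa_{j-1})L\,e^{L\lambda(y_j|v_j,s)}\quad(j\ge1).$$
Then $\sum_jn_j/m\le2/L$.

We build a random instance. Choose a candidate $r$ uniformly, and let its score be a witness for $(y',v_0,s')$. Independently, each other candidate receives score $w_j$ with probability $n_j/m$ and is otherwise absent.

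At either sensitivity, put $N(y)=\sum_jn_jT(y|w_j,\cdot)$. Given $r$ and $X_r=y$, the winning probability has the form $\prod_{i\ne r}(1-q_i)$, where $q_i\le2/L$ and $\sum_{i=1}^mq_i=N(y)$. It therefore lies between
$$e^{-(1+4/L)N(y)}\quad\text{and}\quad e^{1-N(y)}.\tag{3}$$

At $s'$, the event $X_r>y'$ has probability $e^{-\kappa_0L}$. On this event, $N(X_r)\le1+L\sum_j(\kappa_j-\kappa_{j-1})e^{-\xi_j}$. Thus $r$ wins with probability at least
$$\exp\Big(-\kappa_0L-L\sum_j(\kappa_j-\kappa_{j-1})e^{-\xi_j}-O(1)\Big).$$

At $s$, we have $N(y)\ge L$ for $y\le y_0$. Put $y_{k+1}=\infty$. The event $y_j<X_r\le y_{j+1}$ has probability at most $Le^{-\kappa_jL}$, and on it $N(X_r)\ge(\kappa_k-\kappa_j)L$. Thus $r$ wins with probability at most $e(k+2)Le^{-\kappa_kL}$.

Average (2) over the instance, use $1/m\le e^{-\kappa_kL}$, and take logarithms. ∎

**Lemma 3.** Let $v<w$ belong to $V$, and let $m$ be large.

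(a) If $s\ge w-v$, then $\lambda(y|v,s)-\lambda(y|w,s)=O((\ln L)/L)$ uniformly in $y$.

(b) If $s\le(w-v)/\bar{\mathcal E}$, then some $y$ has $\lambda(y|w,s)<1/L$ and $\lambda(y|v,s)=1$.

*Proof.* (a) Suppose $p=\lambda(y|w,s)<q=\lambda(y|v,s)$. Use the random instance above with $k=0$, $v_0=v$, and $\kappa_0=q$, but give $r$ a witness $w'$ for $(y,w,s)$ as its score. By (3), it wins with probability at least $e^{-pL-2}$. With score $\min\{w',v\}$, it wins with probability $O(Le^{-qL})$. The two scores differ by at most $s$, so Lemma 1 gives the claim.

(b) At score $w$, choose a median of each report. Let $y$ be the smallest of these medians, belonging to $r_0$. Then $T(y|w,s)\ge1/2$. By Lemma 1, a candidate $r\ne r_0$ with score $v'\le v$ beats $r_0$ with probability at most $m^{-2}$. Its report therefore exceeds $y$ with probability at most $2m^{-2}$. Hence $T(y|v',s)\le2/m\le e^{-L}$. ∎

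### B. Lower Bound for All Separable Mechanisms

**Theorem 1.** Every $(\epsilon,1/m)$-differentially private separable mechanism satisfies
$$\ln\mathcal E\ge\Big(\frac14-o(1)\Big)\frac\beta\epsilon\ln^2m .$$

As $s$ decreases, a pair of scores passes from case (a) of Lemma 3 to case (b). We find a pair for which this passage must be slow.

*Proof.* **(I) Comparison regions.** Take an integer $K>\ln\bar{\mathcal E}+1$ and let $V=2^{-K}\{0,\dots,2^K\}$. Let $Y(p|v,s)$ be the least $y$ of level $p$. For a dyadic interval $I=[v,w]$, define
$$G_I(s)=\{(p,q)\in(0,1)^2:\ Y(p|w,s)\ge Y(q|v,s)\}.$$
This set contains $\{p\ge q\}$ and is closed under increasing $p$ or decreasing $q$. For the lower and upper halves $I^-,I^+$ of $I$, we have $G_{I^\pm}\subseteq G_I$ and
$$(p,c)\in G_{I^+},\ (c,q)\in G_{I^-}\ \Longrightarrow\ (p,q)\in G_I.\tag{4}$$
The boundary of $G_I$ is described by
$$f_I(p)=\sup\{q:(p,q)\in G_I\}=\lambda(Y(p|w,s)\,|\,v,s),$$
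$$g_I(q)=\inf\{p:(p,q)\in G_I\}=\lambda(Y(q|v,s)\,|\,w,s).$$
Its area $A_I$ and its width $\Delta_I=\sup_{G_I}(q-p)$ satisfy
$$\tfrac12+\tfrac12\Delta_I^2\le A_I\le1-\tfrac12(1-\Delta_I)^2.\tag{5}$$

**(II) Choosing the interval.** Let $\tilde A_I$ be $A_I$ clipped to $[\frac12+L^{-1/2},\,1-L^{-1/2}]$. By Lemma 3, it equals the lower endpoint for $s\ge|I|$ and the upper endpoint for $s\le|I|/\bar{\mathcal E}$. Put
$$\Phi(I)=\int_0^{\ln\bar{\mathcal E}}\tilde A_I(|I|e^{-t})\,dt\in[0,\ln\bar{\mathcal E}].$$
Starting from $[0,1]$, pass to a half whenever this lowers $\Phi$ by more than $1$. The process stops within $\ln\bar{\mathcal E}$ steps. At the final interval $I$,
$$\int_0^\infty(\tilde A_I-\tilde A_{I^\pm})\frac{ds}s\le\Phi(I)-\Phi(I^\pm)+\frac{\ln2}2\le\frac32 .$$

Fix a small $\eta>0$ and $0<\theta<\eta/10$. Consider $s_i=s_0e^{-i\theta b}$ for $i\in\mathbb Z$. Write $G_i,f_i,g_i,\Delta_i$ for the objects associated with $I$ at $s_i$, and let $e_i=(2A_I-A_{I^-}-A_{I^+})(s_i)$.

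By averaging, we can choose $s_0$ so that the clipped versions of the $e_i$ sum to at most $3/(\theta b)$. When $\eta\le\Delta_i\le1-\eta$, (5) shows that clipping reduces $e_i$ by at most a factor depending on $\eta$. Hence
$$\sum_{i:\ \eta\le\Delta_i\le1-\eta}e_i=o(1).\tag{6}$$
At these indices, for large $m$ and $p\le q-\theta$,
$$(p,q)\in G_I\ \Longrightarrow\ (p+\theta,q-\theta)\in G_{I^-}\cap G_{I^+},\tag{7}$$
since otherwise a square of area $\theta^2$ would contribute to $e_i$.

**(III) One step.** Let $0<\kappa_0<\kappa_1<1$ with $\kappa_1-\kappa_0\ge2\theta$. Apply Lemma 2 with $k=1$ to $(v_0,v_1,s,s')=(w,v,s_i,s_{i+1})$ and to $(v,w,s_{i+1},s_i)$. In each case take $y'=Y(\kappa_0|v_0,s')$ and $y_1=Y(\kappa_1|v_0,s)$. Since $-\ln(1-z)<z/(1-z)$ on the compact interval $[\theta,\frac12]$, for large $m$ we obtain
$$\max\{f_{i+1}(\kappa_0)-f_i(\kappa_1),\ g_i(\kappa_0)-g_{i+1}(\kappa_1)\}\le\frac{\theta}{(\kappa_1-\kappa_0-\theta)L}.\tag{8}$$
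In particular, for $q-p>3\theta$,
$$(p,q)\in G_{i+1}\ \Longrightarrow\ (p+\theta,q-2\theta)\in G_i,\tag{9}$$
so $\Delta_{i+1}\le\Delta_i+3\theta$.

**(IV) The width grows slowly.** Let $i(\kappa)$ be the first index with $\Delta_i>\kappa$. Fix $\kappa\in[2\eta,1-4\eta]$ and put $i_1=i(\kappa+2\eta)$. Choose $p,q$ with
$$q-p=\kappa+2\theta,\qquad(p-\eta+\theta,\ q+\eta-\theta)\in G_{i_1}.$$
Let $i_0\ge i(\kappa)-1$ be the last index before $i_1$ with $(p,q)\notin G_{i_0}$.

For $i_0\le i\le i_1$, (9) gives $(p+\theta,q-2\theta)\in G_i$ and $\eta\le\Delta_i\le1-\eta$. Put $c=p+2\theta$ and $c'=q-3\theta$. By (7), $(c,c')\in G_{I^-}\cap G_{I^+}$ at all these indices.

Since $\int_0^1(f_I-f_{I^-})\le e_i$, some $\kappa_1\in[c'-\theta,c']$ has $f_I(\kappa_1)\le f_{I^-}(\kappa_1)+e_i/\theta$. By (4), $f_{I^-}(\kappa_1)\le f_I(c)$. Likewise, some $\kappa_0\in[c,c+\theta]$ has $g_I(\kappa_0)\ge g_{I^+}(\kappa_0)-e_i/\theta$, and (4) gives $g_{I^+}(\kappa_0)\ge g_I(c')$. Applying (8) to the pairs $(c,\kappa_1)$ and $(\kappa_0,c')$ yields
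$$\max\{f_{i+1}(c)-f_i(c),\ g_i(c')-g_{i+1}(c')\}\le\frac{e_i}\theta+\frac\theta{(\kappa-5\theta)L}.\tag{10}$$

At $i_1$ we have $f_{i_1}(c)\ge q+\eta-\theta$ and $g_{i_1}(c')\le p-\eta+\theta$. At $i_0$, either $f_{i_0}(c)\le q+\theta$ or $g_{i_0}(c')\ge p-\theta$. Otherwise (7) would give $(c+\theta,q)\in G_{I^-}$ and $(p,c'-\theta)\in G_{I^+}$, and (4) would put $(p,q)$ in $G_{i_0}$.

One of the two quantities therefore moves by at least $\eta-2\theta$. Summing (10) and using (6),
$$\theta b\,\big(i(\kappa+2\eta)-i(\kappa)+1\big)\ge(\eta-2\theta-o(1))(\kappa-5\theta)\,bL .$$
Now sum over the multiples $\kappa$ of $2\eta$ in $[2\eta,1-4\eta]$. By Lemma 3, the left sides total at most $\ln\bar{\mathcal E}+O(b)$. Let $m\to\infty$, then $\theta\to0$, then $\eta\to0$. This gives
$$\liminf\frac{\ln\bar{\mathcal E}}{bL}\ge\frac12\int_0^1\kappa\,d\kappa=\frac14.\qquad∎$$

### C. Lower Bounds for Additive Noise

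For additive noise, Lemma 2 can be applied at many scales simultaneously.

**Theorem 2.** Every $(\epsilon,1/m)$-differentially private additive mechanism satisfies
$$\ln\mathcal E\ge\Big(\frac13-o(1)\Big)\frac\beta\epsilon\ln^2m.$$
If the noise is i.i.d. with a density that is nonincreasing to the right of its median, then $\frac13$ can be replaced by $1$.

*Proof.* Pass to a subsequence on which $\ln\bar{\mathcal E}/(bL)\to J<\infty$. Here $\lambda(y|v,s)=\lambda((y-v)/s)$ for a single function $\lambda$, regardless of $V$. Taking $s=1$, $s'=1/\mu$, $v_0=0$, and $v_j=-d_j$ in Lemma 2 gives
$$\sum_{j=1}^k(\lambda(y_j)-\lambda(y_{j-1}))(1-e^{-\xi_j})\le\frac{|\ln\mu|}b+o(1),\qquad \xi_j=L\big(\lambda(y_0+\mu d_j)-\lambda(y_j+d_j)\big)_+,\tag{11}$$
whenever $y_0\le\dots\le y_k$ and $\lambda(y_0)<\lambda(y_1)$.

**(I) Separated scales.** Among the intervals on which $\lambda$ increases by exactly $1/L$, choose one, $[z_0,z_0']$, whose length is at most twice the infimum. Lemma 3(b) gives $z$ with $\lambda(z)<1/L$ and $\lambda(z+\bar{\mathcal E})=1$. The interval $[z,z+\bar{\mathcal E}]$ meets $[z_0,z_0']$. Translate all the noise so that $0$ lies in both.

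For $\kappa\in(0,1)$, let $R_\kappa$ be the least $R$ with $\lambda(R)-\lambda(-R)=\kappa$. By Lemma 3, $\frac12\le R_\kappa\le\bar{\mathcal E}$ for large $m$. Also $z_0'-z_0=O(R_\kappa/L)$, by subdividing $[-R_\kappa,R_\kappa]$. We claim that
$$R_{\kappa'}/R_\kappa\to\infty\qquad(\kappa<\kappa').\tag{12}$$
Suppose the ratio is bounded on a subsequence. On one of $[R_\kappa,R_{\kappa'}]$ and $[-R_{\kappa'},-R_\kappa]$, call it $[y_0,y_1]$, the level increases by at least $(\kappa'-\kappa)/2$. Choose $d_1=z_0-y_1$ and $\mu d_1=z_0'-y_0$. Then $\mu>0$, $|\ln\mu|=O(1)$, and $\xi_1=1$, contradicting (11).

By Helly's selection theorem, on a further subsequence,
$$\frac{\ln R_\kappa}{bL}\to\phi(\kappa)\in[0,J],\qquad\lambda(R_\kappa)\to\psi(\kappa)\qquad(0<\kappa<1).$$
The functions $\phi$, $\psi_+=\psi$, and $\psi_-(\kappa)=\kappa-\psi(\kappa)$ are nondecreasing. Call $\kappa$ *regular* if $\phi$ and $\psi$ are differentiable there. Almost every point is regular.

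**(II) A constraint on the limit.** Fix a sign and regular points $\kappa_1<\dots<\kappa_k$. Let each $\sigma_j\ge0$ either vanish or satisfy $\sigma_j\phi'(\kappa_j)<\psi_\pm'(\kappa_j)$. We show that
$$\kappa_1\sigma_1+\sum_{j\ge2}(\psi(\kappa_j)-\psi(\kappa_{j-1}))\sigma_j\le1.\tag{13}$$

If $\sigma_j>0$, then for small $\eta$ the increment of $\psi_\pm$ on $[\kappa_j+\eta,\kappa_j+2\eta]$ exceeds $\sigma_j$ times that of $\phi$. Fix $\theta>0$. Cut $\pm[R_{\kappa_j+\eta},R_{\kappa_j+2\eta}]$ into the fewest pieces whose endpoints differ by a factor of at most $e^{\theta b}$. For large $m$, the level increases by at least $\sigma_j\theta/L$ on some piece $[z_j,z_j']$.

Take $y_0=-R_{\kappa_1}$ and $y_j=R_{\kappa_j}$, both of which are $o(|z_j|)$ by (12). For the sign $+$, take $d_j=z_j/2$ and $\mu=4e^{\theta b}$. For the sign $-$, take $d_j=2z_j$ and $\mu=e^{-\theta b}/4$. In both cases $y_j+d_j\le z_j$ and $y_0+\mu d_j\ge z_j'$, so $\xi_j\ge\sigma_j\theta$. When $\sigma_j=0$, any $d_j$ will do. Letting $m\to\infty$ and then $\theta\to0$ in (11) proves (13).

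Since $\psi_+'+\psi_-'=1$, the case $k=1$ shows that $\phi'>0$ at regular points. Put $\sigma_\pm=\psi_\pm'/\phi'$. Apply (13) to a regular point $\kappa$ followed by a uniformly shifted grid of spacing $h$, and average over the shift:
$$\kappa\sigma_\pm(\kappa)+\int_{\kappa+h}^1\frac{\psi(t)-\psi(t-h)}h\,\sigma_\pm(t)\,dt\le1.$$
Fatou's lemma gives
$$\kappa\sigma_\pm(\kappa)+\int_\kappa^1\psi'\sigma_\pm\le1.\tag{14}$$

**(III) The constant $1/3$.** Define
$$\omega=\sigma_++2\sigma_-=\frac{2-\psi'}{\phi'},\qquad Q(\kappa)=3-\int_\kappa^1\psi'\omega,\qquad U(\kappa)=\frac{\kappa^2}{Q(\kappa)}.$$
By (14), $0<\kappa\omega\le Q\le3$ almost everywhere. Thus $U$ is locally Lipschitz on $(0,1]$, and $U(1)=1/3$. With $\zeta=\kappa\omega/Q\in(0,1]$ and $0\le\psi'\le1$,
$$U'=\frac{2\zeta-\psi'\zeta^2}{\omega}\le\frac{2-\psi'}\omega=\phi'.$$
Moreover, $U\le\kappa/\omega\le\kappa\phi'$ almost everywhere. Since $\phi'$ is integrable, $\liminf_{\kappa\to0}U(\kappa)=0$. Therefore $J\ge\int_0^1\phi'\ge1/3$.

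**(IV) Nonincreasing densities.** The function $\ell(\kappa)=\psi(\kappa)-\kappa=\lim\lambda(-R_\kappa)$ is continuous, nonincreasing, and tends to $0$ as $\kappa\to1$. Suppose it is not identically zero, and choose $\kappa<\kappa'<\kappa''$ with $\ell(\kappa)>\ell(\kappa')\ge\ell(\kappa'')>0$.

For large $m$, the point $-R_{\kappa''}$ lies to the right of the median, and $[-R_{\kappa'},-R_\kappa]$ has probability at least $1/m$. The density on $(-R_{\kappa''},-R_{\kappa'})$ is then at least $1/(mR_{\kappa'})$, so $R_{\kappa''}\le(m+1)R_{\kappa'}$. This gives $\phi(\kappa'')=\phi(\kappa')$, contradicting $\phi'>0$.

Hence $\psi'=1$, and (14) gives $\int_0^11/\phi'\le1$. By the Cauchy–Schwarz inequality, $J\ge\int_0^1\phi'\ge1$. ∎

The second statement covers the densities proportional to $1/(1+|z|^\gamma)$ and all the one-sided densities allowed in [6], however their parameters depend on $m$.

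### D. Optimal Additive Noise

**Theorem 3.** If $\limsup\beta<\epsilon$, there is an $\epsilon$-differentially private additive mechanism with i.i.d. noise and
$$\ln\mathcal E\le\Big(\frac13+o(1)\Big)\frac\beta\epsilon\ln^2m.$$

We check privacy along a path between neighboring datasets, as [8] does for numeric queries. Label one candidate $0$, and let $d_j=(u(x,0)-u(x,j))/S(x)$ for the others. Its winning probability is $p(\mathbf d)=\Pr[Z_j\le Z_0+d_j\text{ for all }j]$.

**Lemma 4.** Suppose the $Z_r$ are exchangeable, ties have probability zero, and $p$ is positive and continuously differentiable. Then $\arg\max_r\{u(x,r)+S(x)Z_r\}$ is $\epsilon$-differentially private if, for all $\mathbf d$,
$$2\sum_j\partial_j\ln p+\beta\Big|\sum_jd_j\,\partial_j\ln p\Big|\le\epsilon .$$

*Proof.* Interpolate $u$ and $\ln S$ linearly between two neighbors. By (1), $\dot d_j=\alpha d_j+e_j$ with $|\alpha|\le\beta$ and $|e_j|\le2$. Since $\partial_jp\ge0$, the derivative of $\ln p$ along the path is at most $\epsilon$ in absolute value. ∎

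*Proof of Theorem 3.* **(I) The distribution.** The construction follows the equality case $\sigma_+=\sigma_-=\kappa^{-1/2}$ of (14). Fix $\eta\in(0,\frac12)$ small enough that $a=(1-\eta)\epsilon/\beta\ge1$ for large $m$. Constants below may depend on $\eta$. Set
$$P=\frac{L+6\ln L}{1-\eta^2},\qquad c=\frac aP,\qquad t_B=\frac{(1-\eta^3)P^2}{3a},$$
$$q(t)=\min\Big\{1,\Big(\eta^3+\frac{3at}{P^2}\Big)^{1/3}\Big\},\qquad\chi(t)=\int_0^t\frac c{q}.$$
Then $1/(2L)\le c=o(1)$, the function $\chi$ is concave, and $c\le\chi'\le c/\eta$. On $[0,t_B]$ we have $\chi=\frac P2(q^2-\eta^2)$ and $\chi'^2=aq'$. Thus $\chi(t_B)=L/2+3\ln L$ and
$$2\chi(t)\chi'(t)+\int_t^{t_B}\chi'^2\le aq(t)+a(1-q(t))=a\qquad(0\le t\le t_B).\tag{15}$$

Let $\tau(z)=\ln(1+|z|/L)$, and define $B>0$ by $\tau(B)=t_B$. Put $\tilde\Gamma(z)=L/2+\operatorname{sgn}(z)\chi(\tau(z))$ and
$$\Gamma(z)=\begin{cases}\tilde\Gamma(z)&(z\le B),\\ L+3\ln L+\tau(z)-t_B&(z>B).\end{cases}$$
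The noise is $\Gamma^{-1}$ applied to a standard Gumbel variable. Its distribution function is $F=e^{-H}$, where $H=e^{-\Gamma}$.

Write $h=F'$, $T=1-F$, $\Lambda=-\ln T$, and $\lambda=\min\{\Lambda/L,1\}$. The hazard rate $\rho=h/T$ satisfies $\rho\le\Gamma'\le1/L$, and $mH(B)\le2/L$. Since $\Gamma_+\le\Lambda\le\Gamma_++1$,
$$L(\lambda(z')-\lambda(z))\le\tilde\Gamma(z')-\tilde\Gamma(z)+1\qquad(z\le z').\tag{16}$$

**(II) Error.** Measure score gaps in units of $S(x)$. A candidate with gap $g$ can win only if its noise exceeds $g/2$ or the best candidate's noise is at most $-g/2$. Hence
$$\mathcal E\le2B+m\sup_{g\ge2B}gT(g/2)+2\,\mathbb E(-Z)_+ .$$
For $z\ge B$,
$$T(z)\le H(B)\frac{L+B}{L+z},\qquad H(-z)\ge L^3+\frac{L^2}2(\tau(z)-t_B).\tag{17}$$
These bounds give $\mathcal E=O(B)$, and therefore
$$\ln\mathcal E\le\Big(\frac{1-\eta^3}{3(1-\eta)(1-\eta^2)^2}+o(1)\Big)bL .$$
It remains to prove privacy for each fixed $\eta$ and large $m$. The theorem then follows by letting $\eta\to0$ sufficiently slowly.

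**(III) Conditioning on a win.** Put $N(z)=\sum_jH(z+d_j)$, so that $p=\int he^{-N}$. This is positive and continuously differentiable because $h$ is a bounded density and $F>0$. Let $\mathbb E^*$ denote expectation given that candidate $0$ wins.

We claim there is a random variable $\Xi\ge0$, with $\mathbb E^*\Xi=O(\ln L)$ uniformly in $\mathbf d$, such that
$$N(Z_0)-N(z')\le L(\lambda(z')-\lambda(Z_0))+\Xi\qquad(Z_0\le z'\le\infty).\tag{18}$$

Let $\ell=\Lambda(Z_0)$, $\ell_*=-\ln p$, and $X(z)=\Lambda(z)+N(z)-\ell_*$. Since $p\ge T(z)e^{-N(z)}$, we have $X\ge0$. The conditional density of $\ell$ is $e^{-X}\le e^{\ell_*-\ell}$. Thus $\mathbb E^*X(Z_0)$ is its differential entropy, and $\mathbb E^*(\ell-\ell_*)_+\le1$.

With $g=\max_j(-d_j)$, we have $p\ge T(g+B)F(B)^m\ge T(g+B)/2$. There are two cases.

- If $g\le2B$, then $\ell_*\le L+O(\ln L)$.
- If $g>2B$, then $\ell_*\le\Lambda(g/2)+O(1)$, and (17) gives $H(-g/2)\ge2\ell_*$. The conditional probability of $Z_0\le g/2$ is at most $F(-g/2)/p\le p$. Hence $\mathbb E^*(\ell_*-\ell)_+\le O(1)+p\ell_*=O(1)$.

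In both cases $\mathbb E^*|\ell-\ell_*|=O(L)$. The maximum-entropy property of the Laplace distribution gives $\mathbb E^*X(Z_0)\le\ln(2e\,\mathbb E^*|\ell-\ell_*|)=O(\ln L)$. So
$$\Xi=X(Z_0)+(\ell_*-\max\{\ell,L\})_+$$
has the required expectation. If $\Lambda(z')\le L$, then (18) follows from $X(z')\ge0$. Otherwise it follows from $N(Z_0)\le\Xi+(L-\ell)_+$.

**(IV) The main estimate.** Let $W_j=Z_0+d_j$ and $\Sigma=\sum_j\chi'(\tau(W_j))H(W_j)$. We show that
$$\Sigma\le a\,\mathbf 1[Z_0\le B]+O(c)(\ln L+\Xi).\tag{19}$$
For $Z_0>B$, this follows from (18) with $z'=\infty$. Otherwise, set
$$\Delta=1+\frac{\ln L}c,\qquad t_*=\min\{t_B,(\tau(Z_0)-\Delta-1)_+\},\qquad N_t=\sum_{\tau(W_j)\le t}H(W_j).$$

Given $0\le t<t_B$, choose $y>0$ with $\tau(y)=t+\Delta$. If $\tau(W_j)\le t$, then $W_j+y>0$ and $\tau(W_j+y)\ge t+\Delta-1$, so $H(W_j+y)\le H(W_j)/L$. By (16) and (18),
$$(1-1/L)N_t\le\tilde\Gamma(Z_0+y)-\tilde\Gamma(Z_0)+1+\Xi .$$

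For $t<t_*$, the points $Z_0$ and $Z_0+y$ have the same sign, and their $\tau$-values differ by at most $1$. Hence $N_t=O(1+\Xi)$.

For $t_*\le t<t_B$, we have $\tau(Z_0)\le t_*+\Delta+1$ and $\tau(Z_0+y)\le t+\Delta+2$. Since $\chi'\Delta=O(\ln L)$,
$$N_t\le\chi(t)+\chi(t_*)+O(\ln L+\Xi).$$
By (18) with $z'=\infty$, the same bound with $t=t_B$ holds for $N(Z_0)$, because $L(1-\lambda(Z_0))\le\min\{L,\ L/2+\chi(\tau(Z_0))\}$.

Substituting these bounds and integrating by parts,
$$\Sigma=cN(Z_0)+\int_0^{t_B}(-\chi'')N_t\,dt\le2\chi(t_*)\chi'(t_*)+\int_{t_*}^{t_B}\chi'^2+O(c)(\ln L+\Xi).$$
Now (15) gives (19).

**(V) Privacy.** Differentiation gives $\partial_j\ln p=\mathbb E^*[(\Gamma'H)(W_j)]$. The variable $\hat Z=\max_j(Z_j-d_j)$ has distribution function $e^{-N}$. For any function $f\ge0$,
$$\mathbb E^*\Big[f(Z_0)\sum_j(\Gamma'H)(W_j)\Big]=\frac1p\int fh\,d(e^{-N})=\mathbb E^*[f(\hat Z)\rho(\hat Z)].$$
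Taking $f=1$ gives $\sum_j\partial_j\ln p\le1/L$. Taking $f(z)=|z|$ and using $|d_j|\le|Z_0|+|W_j|$ gives
$$\Big|\sum_jd_j\,\partial_j\ln p\Big|\le\mathbb E^*\Big[|\hat Z|\rho(\hat Z)+\sum_j|W_j|(\Gamma'H)(W_j)\Big].$$

On a win $\hat Z\le Z_0$, so the first term is at most $c/\eta+\mathbf 1[Z_0>B]$. The sum is at most $\Sigma+mH(B)$. By (19) and $a\ge1$, the expectation is at most $(1+o(1))a$. The left side in Lemma 4 is thus at most $(1-\eta)\epsilon+o(1)$, which is below $\epsilon$ for large $m$. ∎

The proof uses only (1), so any smooth upper bound can replace $S$. The noise is positive with probability only $m^{-1/2+o(1)}$, and it spreads over many scales on both sides of $0$. Part (IV) of the proof of Theorem 2 shows that the usual shapes can use only one side.

## V. Comparison with Other Mechanisms

### A. Dependent Noise

To isolate the role of independence, we give all candidates one common random scale. Random scales were used for numeric queries in [7].

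**Lemma 5.** Fix $\beta<\epsilon$ and $\gamma\in(\beta/\epsilon,1)$. Let $G_r$ be i.i.d. standard Gumbel variables, and let $\ln W$ be an independent centered Laplace variable of scale $\gamma$. For a suitable $C=O(m^\gamma)$, the noise $Z_r=CWG_r$ gives an $\epsilon$-differentially private mechanism with $\mathcal E=O(m^\gamma\ln m)$.

*Proof.* Here $p=\mathbb E\,p_W$, where $p_W=(1+\sum_je^{-d_j/(CW)})^{-1}$. Rescaling $\mathbf d$ translates $\ln W$, so $|\sum_jd_j\,\partial_j\ln p|\le1/\gamma$. Also $\sum_j\partial_jp\le\mathbb E[p_W/W]/C$.

Let $g=\max_j(-d_j)_+$. Then $p_W\le e^{-g/(CW)}\le mp_W$, and the middle term is nondecreasing in $W$. Chebyshev's association inequality gives
$$\mathbb E[p_W/W]\le m^\gamma p+mp\,\mathbb E\big[W^{-1}\mathbf 1[W<m^{-\gamma}]\big]=O(m^\gamma)\,p .$$
Since $\beta/\gamma<\epsilon$, Lemma 4 applies for some $C=O(m^\gamma)$. Given $W$, this is an exponential mechanism with expected error at most $CWS(x)\ln m$. Finally, $\mathbb EW<\infty$. ∎

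### B. Smooth Noisy Max

A fixed noise distribution with finite mean has $\mathcal E=O(m)$. By Theorem 1, it cannot be private for fixed $\epsilon,\beta$ and all $m$. In particular, the guarantee stated for Student's $t$ noise in [10, Corollary 4.3] cannot hold in general with parameters independent of $m$. The instance in Lemma 1 also works for the add/remove adjacency used there, after capping the number of ones at three.

## VI. Conclusion

For fixed $\epsilon$ and $\beta\ln m\to\infty$, every private separable mechanism has error factor $\exp(\Omega(\frac\beta\epsilon\ln^2m))$. For additive noise with $\limsup\beta<\epsilon$, the optimal constant in the exponent is exactly $\frac13$. These are asymptotic worst-case results. They do not exclude gains for small $m$ or for a particular score function, such as those reported in [6]. The following questions remain:

i) Can a non-additive separable mechanism attain a constant below $\frac13$? Our bounds leave the interval $[\frac14,\frac13]$.

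ii) What is the optimal error when $\delta$ is much larger than $1/m$?

iii) How much shared randomness is necessary for polynomial error?
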